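# Minimum-Width Unlearning with Three Samples per Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlearning in an overparameterized model can be posed as finding the simplest model that fits the $n_r$ retained samples. For two-layer perceptrons, Block, Mokhtari and Shakkottai showed that a perturbation orthogonal to the model gradients gives an interpolator with at most $n_r$ active neurons. We strengthen this guarantee in two ways for networks with biases. First, we give a regularizer, independent of the deletion request, under which their relaxed problem returns an interpolator of exactly minimum width. This holds for every analytic non-polynomial activation and almost every trained first layer, under a mild width condition. Second, for the logistic sigmoid, tanh, softplus, SiLU and Mish, we prove that this width is at most $(1/3+o(1))\,n_r$ on every dataset, and that the constant $1/3$ is optimal. For the sigmoid, the best earlier bound known to us, even for networks built from scratch, is Sontag's $n_r/2+O(1)$.

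## 1 Introduction

A trained model may have to give up some of its training samples, because their owners withdraw consent or because the samples prove to be corrupted. *Machine unlearning* [CY15] asks for an update that removes a forget set $\mathcal D_f$ from a model trained on $\mathcal D$, so that the result reflects only the retain set $\mathcal D_r=\mathcal D\setminus\mathcal D_f$.

In the *overparameterized* regime, fitting $\mathcal D_r$ does not define this goal, since the original model already fits it. Block, Mokhtari and Shakkottai [BMS25] therefore take the target to be an interpolator of $\mathcal D_r$ of least complexity. They linearize the interpolation constraints at the trained parameters and add a regularizer on the drift. For linear models and linear networks, they recover the target exactly.

Their guarantee for nonlinear networks is weaker. For two-layer perceptrons with complexity measured by width, their regularizer freezes the first layer and yields at most $n_r=|\mathcal D_r|$ active neurons. This leaves two questions. Can the relaxed problem reach the true minimum width? How large can that minimum be?

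**Unlearning Contributions.** We replace the frozen first layer by the least restrictive rule that preserves interpolation for every retain set. The resulting width is never larger than that of [BMS25] (Proposition 1). For analytic non-polynomial activations and almost every trained first layer, the relaxed problem becomes exact once the network has about $n_r/2$ neurons more than the minimum (Theorem 4.1).

**Interpolation Contributions.** We determine the worst-case minimum width to leading order for a class containing the logistic sigmoid, tanh, softplus, SiLU and Mish (Theorem 4.2). We also halve the known bound for GELU (Theorem 4.3). The table compares bounds that hold for all $n$ distinct inputs and all real labels, for neurons with biases.

| Activation | [BMS25] | Best earlier bound known to us | This paper | Lower bound |
|---|---|---|---|---|
| sigmoid, tanh | $n$ | $n/2+O(1)$ | $n/3+o(n)$ | $(n-1)/3$ |
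| softplus, SiLU, Mish | $n$ | $n-O(1)$ | $n/3+o(n)$ | $(n-1)/3$ |
| GELU | $n$ | $n-O(1)$ | $\lceil n/2\rceil+2$ | $(n-1)/3$ |

**Related work.** Linear algebra shows that about $n$ neurons interpolate $n$ samples for any continuous non-polynomial activation [Pin99, BELM20, PZ24]. For ReLU this is optimal up to an additive constant [DHP21, §3.5.1]. The closest result to ours is due to Sontag [Son90, Son92], who showed that sigmoidal networks fit two samples per neuron on every dataset. Counting parameters allows at most three, and Theorem 4.2 closes this gap for the standard sigmoid.

Widths of order $n/m$ in dimension $m$ are known for inputs in general position or generic inputs [Bau88, BELM20, MT23]. Such bounds cannot hold for all datasets. Where both they and Theorem 4.1 apply, our unlearned network satisfies them too, since its width is minimal.

For unlearning in two-layer ReLU networks, [MYV25] proves approximate guarantees for gradient ascent on nearly orthogonal data. The work [CSZ26] shows that exact unlearning can be impossible given only the model, the forget set and the loss Hessian. Like [BMS25], we use the richer information in the per-sample model gradients.

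## 2 Minimum-Width Unlearning

We use the setting of [BMS25]. A network with $h$ neurons and parameters $\theta=[c;\operatorname{vec}(A)]$ computes
$$f(\theta,x)=c^\top\phi(Ax)=\sum_{j=1}^h c_j\,\phi(a_j^\top x),\qquad x\in\mathbb R^m .$$
Its complexity is the number of active neurons, $R(\theta)=\#\{j: c_j\neq0,\ a_j\neq0\}$. The trained parameters $\theta^*=[c^*;\operatorname{vec}(A^*)]$ interpolate $\mathcal D$. After discarding repeats, we assume the retained inputs are distinct. The exact unlearning problem is
$$R_r^*=\min_\theta R(\theta)\quad\text{s.t.}\quad f(\theta,x)=y\quad\forall (x,y)\in\mathcal D_r. \tag{1}$$
Its relaxation, with drift $\Delta$ and regularizer $\hat R$, is
$$\min_\Delta\ R(\theta^*+\Delta)+\hat R(\Delta)\quad\text{s.t.}\quad\nabla_\theta f(\theta^*,x)^\top\Delta=0\quad\forall(x,y)\in\mathcal D_r. \tag{2}$$

Theorem 4.4 of [BMS25] takes $\hat R(\Delta)=0$ if $\Delta$ leaves $A^*$ unchanged, and $+\infty$ otherwise. It states that a solution of (2) then interpolates $\mathcal D_r$ with at most
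$$s=\dim\operatorname{span}\{\phi(A^*x):(x,y)\in\mathcal D_r\}\le n_r$$
active neurons. This bound cannot be improved while the first layer is frozen. Indeed, fix $A^*$ with no zero row and with $s=n_r$. The label vectors that fewer than $n_r$ of its neurons can fit form a finite union of proper subspaces.

We represent biases in the usual way, and call an input *augmented* if $m\ge2$ and its last coordinate is $1$.

**Definition 2.1.** The worst-case width $W_\phi(n)$ is the least $H$ such that any $n$ distinct augmented inputs, with any real labels, are interpolated by a network with at most $H$ active neurons.

All our bounds on $W_\phi$ hold uniformly in $m\ge2$. The inactive neurons of a network contribute only a constant, and can be merged into one inactive neuron. Hence $R_r^*\le W_\phi(n_r)$ for augmented inputs: either $h\le W_\phi(n_r)$, or an interpolator from Definition 2.1 fits into $h$ neurons.

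## 3 Our Proposed Regularizer

Freezing $A^*$ makes the linearization in (2) exact at every input. Interpolation needs less. The linearization only has to be correct at the inputs where it predicts no change.

Fix a countable set $\mathcal X\subset\mathbb R^m$ that contains the training inputs. For data stored in finite precision, $\mathcal X$ can be the set of all representable inputs, chosen before training. For arbitrary real data, it can be the set of training inputs.

**Definition 3.1.** A drift $\Delta$ is *safe* if, for every $x\in\mathcal X$,
$$\nabla_\theta f(\theta^*,x)^\top\Delta=0\quad\Longrightarrow\quad f(\theta^*+\Delta,x)=f(\theta^*,x).$$
Set $\hat R_{\rm safe}(\Delta)=0$ if $\Delta$ is safe, and $+\infty$ otherwise.

This regularizer depends only on $\theta^*$ and $\mathcal X$, so the retain set enters (2) only through its gradients.

**Proposition 1.** *The following hold for every activation and every $\theta^*$.*

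1. *Problem (2) with $\hat R_{\rm safe}$ has a solution. Every solution interpolates $\mathcal D_r$, and its width is at most the width obtained by freezing $A^*$, hence at most $s$.*
2. *Let $\hat R$ be any regularizer that does not depend on the retain set. Suppose that all solutions of (2) interpolate, for every finite subset of $\mathcal X$ labeled by $f(\theta^*,\cdot)$. Then all these solutions are safe.*

Thus no regularizer of this kind gives a narrower network than $\hat R_{\rm safe}$.

## 4 Theoretical Guarantees

We first show that (2) with $\hat R_{\rm safe}$ solves (1), and then bound the optimal value. All proofs are in Appendix C.

### 4.1 Exact Unlearning for Analytic Activations

Once the output weight of a neuron is set to zero, its first-layer row no longer affects the network. The row still enters the constraints of (2), so we can use it to satisfy them. For $J\subseteq[h]$, denote the gradient with respect to the rows in $J$ by
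$$G_J(x)=\big(c_j^*\,\phi'(a_j^{*\top}x)\,x\big)_{j\in J}.$$

**Lemma 1.** *Suppose $G_J$ takes linearly independent values on every set of at most $n_r+1$ points of $\mathcal X$. Let $\theta$ interpolate $\mathcal D_r$, with $R(\theta)\le h-|J|-1$. Then there is a safe drift $\Delta$, feasible for (2), such that $f(\theta^*+\Delta,\cdot)=f(\theta,\cdot)$ and $R(\theta^*+\Delta)=R(\theta)$.*

The rank of such gradients at generic inputs is computed in [MT23]. We need a version for arbitrary inputs.

**Lemma 2.** *Let $\phi$ be real analytic on $\mathbb R$ and not a polynomial. Fix at most $2q$ distinct augmented inputs $x_i$. For almost every $(a_1,\dots,a_q)\in(\mathbb R^m)^q$, the vectors $\big(\phi'(a_j^\top x_i)\,x_i\big)_{j\in[q]}$, one for each $i$, are linearly independent.*

**Theorem 4.1.** *Let $\phi$ be real analytic on $\mathbb R$ and not a polynomial, and let $\mathcal X$ consist of augmented inputs. There is a Lebesgue null set $\mathcal N\subset\mathbb R^{h\times m}$, depending only on $\phi$, $\mathcal X$ and $h$, such that the following holds for every retain set. Put $q=\lceil(n_r+1)/2\rceil$. Suppose that $A^*\notin\mathcal N$, that $c^*$ has at least $q$ nonzero entries, and that*
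$$h\ge R_r^*+q+1 .$$
*Then $\theta^*+\Delta$ solves (1) for every solution $\Delta$ of (2) with $\hat R_{\rm safe}$. Conversely, every function computed by a solution of (1) arises in this way.*

In particular, the set of functions that the relaxed problem can return is determined by $\mathcal D_r$ alone. Rows with zero output weight may still depend on $\theta^*$. They should be erased afterwards, as in Proposition 1 of [BMS25], which leaves the function unchanged.

### 4.2 Sigmoid, Tanh, Softplus, SiLU and Mish

Our main width bound uses the behavior of the activation at large negative arguments.

**Definition 4.1.** A real analytic $\phi:\mathbb R\to\mathbb R$ has an *exponential-series tail* if, for some $\omega>0$ and $\nu\in\{0,1\}$ and all sufficiently negative $t$,
$$\phi(t)=t^\nu g(e^{\omega t}),\qquad g(z)=\sum_{l\ge0}\gamma_lz^l,$$
where $g$ has positive radius of convergence and $\gamma_{l-1}\gamma_l\gamma_{l+1}\ne0$ for infinitely many $l$.

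The following activations satisfy this definition.

| Activation | $\nu$ | $\omega$ | $g(z)$ |
|---|---|---|---|
| sigmoid | 0 | 1 | $z/(1+z)$ |
| tanh | 0 | 2 | $(z-1)/(z+1)$ |
| softplus | 0 | 1 | $\log(1+z)$ |
| SiLU | 1 | 1 | $z/(1+z)$ |
| Mish | 1 | 1 | $1-2(z^2-2z+2)/(z^4+4)$ |

**Theorem 4.2.** *If $\phi$ has an exponential-series tail, then*
$$\frac{n-1}{3}\le W_\phi(n)\le\frac n3+o(n).$$
*The lower bound holds for every smooth activation, on any $n$ distinct collinear inputs and for almost every labeling.*

The worst datasets are collinear, and on a line a neuron has three parameters. The upper bound says that asymptotically every parameter can be made to fit a sample.

The proof reduces interpolation to controlling derivatives at one point. To derivatives of high order, a neuron placed at a suitable depth in the tail looks like just three terms of its exponential series. The output weight and the bias set the two outer terms, and this fixes the much larger middle term. We then tune the slopes so that the middle terms of many neurons nearly coincide and cancel to high order. This supplies the third condition per neuron.

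Combining the two theorems gives our improvement of Theorem 4.4 of [BMS25].

**Corollary 1.** *Let $\phi$ have an exponential-series tail, and let $\varepsilon>0$. There is $n_0=n_0(\phi,\varepsilon)$ with the following property. Suppose that $\mathcal X$ consists of augmented inputs, $A^*\notin\mathcal N$, $c^*$ has no zero entry, and $h\ge n_r\ge n_0$. Then every solution $\Delta$ of (2) with $\hat R_{\rm safe}$ interpolates $\mathcal D_r$ and satisfies*
$$R(\theta^*+\Delta)=R_r^*\le\left(\tfrac13+\varepsilon\right)n_r .$$
*No method can guarantee a constant below $1/3$ on all retain sets.*

The condition $h\ge n_r$ covers every width at which a bound of $n_r$ active neurons is informative.

### 4.3 Other Smooth Activations

Without the tail expansion, a local condition on the derivatives still gives two samples per neuron.

**Theorem 4.3.** *Let $\phi$ be smooth and $k_0\ge1$. Suppose that for every $k\ge k_0$ there is a point $b$ with $\phi^{(k+1)}(b)=0$ and $\phi^{(k)}(b)\,\phi^{(k+2)}(b)\neq0$. Then, for $n\ge k_0$,*
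$$W_\phi(n)\le k_0+1+\left\lceil\frac{n-k_0}{2}\right\rceil .$$
*In particular, for $n\ge2$, GELU, softplus and arctan satisfy $W_\phi(n)\le\lceil n/2\rceil+2$. Arctan also satisfies $W_\phi(n)\ge n/2$.*

For GELU, the width condition of Theorem 4.1 therefore holds whenever $h\ge n_r+4$. The arctan example shows that the constant $1/2$ is optimal for this class. It also shows that an analytic sigmoidal shape alone does not give the constant $1/3$.

## 5 Conclusion

With a suitable regularizer, the orthogonal-gradient relaxation solves minimum-width unlearning exactly for nonlinear two-layer networks. For several standard activations, the resulting worst-case width is asymptotically one third of the number of retained samples.

These results describe the solutions of (2) and do not give an efficient algorithm. We know no fast way to optimize over safe drifts, our interpolators use very large weights, and we have not quantified the $o(n)$ term. The upper bounds on $W_\phi$ use biases, and Theorem 4.1 uses the countability of $\mathcal X$. The optimal constant for GELU remains between $1/3$ and $1/2$.

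# Appendix

## A General Notation

We write $[n]=\{1,\dots,n\}$, and $[k,k')$ for the integers $i$ with $k\le i<k'$. The last standard basis vector of $\mathbb R^m$ is $e_m$. The space of real polynomials of degree less than $p$ is $\mathcal P_p$. Smooth means $C^\infty$.

A *box* is a product of nondegenerate compact intervals. A continuous map $\Psi:Q\to\mathbb R^p$ on a box $Q\subset\mathbb R^p$ is *essential* if it has no zero on $\partial Q$ and its Brouwer degree at $0$ is nonzero. We use the following standard facts about degree [Dei85, Chapter 1].

- **(E1)** An essential map has a zero, and every continuous map uniformly close enough to it is essential. Hence its image contains a neighborhood of $0$.
- **(E2)** An essential map followed by an invertible linear map is essential. So is the Cartesian product of two essential maps.
- **(E3)** A $C^1$ map is essential on a small box around any zero at which its Jacobian is invertible.
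- **(E4)** Let $\Psi$ be essential on $Q$, and let $\psi_1,\dots,\psi_e$ be continuous real functions on a box $Q\times I_1\times\dots\times I_e$. Suppose each $\psi_j$ is positive on one of the two faces given by the endpoints of $I_j$, and negative on the other. Then $(\Psi,\psi_1,\dots,\psi_e)$ is essential.

Fact (E4) follows from (E2) by a linear homotopy from $\psi_j$ to plus or minus the centered coordinate of $I_j$.

## B Interpolation from Derivatives at a Point

Throughout this appendix, $\phi$ is smooth.

**Definition B.1.** We say that $H$ neurons *control* $[k,k+p)$ if there is a family
$$F_u(t)=\sum_{j=1}^Hc_j(u)\,\phi\big(a_j(u)\,t+b_j(u)\big),\qquad t\in\mathbb R,$$
whose scalar parameters are continuous in $u$ on a box in $\mathbb R^p$, such that $u\mapsto\big(F_u^{(i)}(0)\big)_{i\in[k,k+p)}$ is essential.

The next lemma combines two familiar devices: shrinking the inputs to pass from values to derivatives (see [Pin99]), and rescaling the output weights to pass from small labels to all labels (see [MT23]).

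**Lemma 3.** *If $H$ neurons control $[0,p)$, then $W_\phi(n)\le H$ for all $n\le p$.*

*Proof.* By adding samples, we may assume $n=p$. Given distinct augmented inputs $x_1,\dots,x_n$, choose $v\in\mathbb R^m$ so that the numbers $t_i=v^\top x_i$ are distinct. The mean value theorem for divided differences gives
$$i!\,F_u[\varepsilon t_1,\dots,\varepsilon t_{i+1}]\longrightarrow F_u^{(i)}(0)\qquad(\varepsilon\downarrow0,\ 0\le i<n), \tag{3}$$
uniformly in $u$. For fixed $\varepsilon>0$, the left sides are an invertible linear image of the values $\big(F_u(\varepsilon t_i)\big)_{i\in[n]}$.

By (E1) and (E2), for small $\varepsilon$ these value vectors fill a neighborhood of $0$ as $u$ varies. Rescaling the $c_j$ then gives every label vector. Finally, on augmented inputs, $x\mapsto F_u(\varepsilon v^\top x)$ is a network with rows $\varepsilon a_jv+b_je_m$. ∎

Networks for adjacent ranges of derivatives can be combined by separating their scales, in the spirit of Newton polygon and patchworking constructions [Vir01].

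**Lemma 4.** *If $H$ neurons control $[k,k')$ and $H'$ neurons control $[k',k'')$, then $H+H'$ neurons control $[k,k'')$. If $\phi$ is not a polynomial, then $k$ neurons control $[0,k)$ for every $k\ge1$.*

*Proof.* Let $F_u$ and $\tilde F_{u'}$ be the two families. The $i$th derivative at $0$ of $F_u(t)+T^{1/2-k'}\tilde F_{u'}(Tt)$ is
$$F_u^{(i)}(0)+T^{\,i-k'+1/2}\,\tilde F_{u'}^{(i)}(0).$$
Divide it by $T^{\,i-k'+1/2}$ when $i\ge k'$. As $T\to\infty$, the resulting map converges uniformly to the product of the two essential maps. The first claim follows from (E1) and (E2).

If $\phi$ is not a polynomial, then for each $i$ there is $b$ with $\phi^{(i)}(b)\ne0$. The family $u\,\phi(t+b)$, $u\in[-1,1]$, controls $[i,i+1)$. The second claim now follows from the first. ∎

## C Proofs

### C.1 Proof of Proposition 1

The drift $0$ is safe and feasible, and $R$ takes finitely many values. So a solution exists, and every solution is safe. A safe feasible drift leaves the predictions on $\mathcal D_r$ unchanged, so the new network interpolates.

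Since $f$ is linear in $c$, every drift that fixes $A^*$ is safe. The optimal width is therefore at most the width obtained by freezing $A^*$. The latter is at most $s$, because the label vector lies in the column space of the feature matrix, and $s$ columns span that space.

For the second claim, let $\Delta$ solve (2) for a finite set $X\subset\mathcal X$. Suppose $x\in\mathcal X$ satisfies $\nabla_\theta f(\theta^*,x)^\top\Delta=0$. Adding $x$ to $X$ keeps the objective, does not enlarge the feasible set, and keeps $\Delta$ feasible. So $\Delta$ is also a solution for $X\cup\{x\}$, and by assumption $f(\theta^*+\Delta,x)=f(\theta^*,x)$. ∎

### C.2 Proof of Lemma 1

Merge the inactive neurons of $\theta$ into one. Place the resulting $R(\theta)+1$ neurons at positions outside $J$, and set any remaining neurons outside $J$ to zero. Give each neuron $j\in J$ output weight $0$ and row $a_j^*+u_j$, where $u=(u_j)_{j\in J}$ is free.

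Write these parameters as $\theta^*+\Delta(u)$. For every $u$, they compute $f(\theta,\cdot)$ and have $R(\theta)$ active neurons. Moreover,
$$\nabla_\theta f(\theta^*,x)^\top\Delta(u)=\nabla_\theta f(\theta^*,x)^\top\Delta(0)+G_J(x)^\top u. \tag{4}$$

The vectors $G_J(x)$ at the retained inputs are independent. So the set $U$ of all $u$ for which (4) vanishes at these inputs is a nonempty affine space. For any other $x\in\mathcal X$, the vector $G_J(x)$ lies outside their span, so (4) is a nonconstant affine function on $U$.

Countably many proper affine subspaces cannot cover $U$. Hence, for some $u\in U$, the zeros of (4) in $\mathcal X$ are exactly the retained inputs. At those inputs $f(\theta,x)=f(\theta^*,x)$. Thus $\Delta(u)$ is feasible and safe. ∎

### C.3 Proof of Lemma 2

By adding inputs, we may assume there are exactly $2q$. The Gram determinant of the vectors is analytic in $(a_1,\dots,a_q)$, so it suffices to find one point where it is nonzero.

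Choose $v$ with distinct $t_i=v^\top x_i$, and put $a_j=\varepsilon\alpha_jv+b_je_m$. Take the inner products of the $j$th block of the $i$th vector with $e_m$ and with $\varepsilon\alpha_jv$. They are the values at $t=\varepsilon t_i$ of
$$\phi'(\alpha_jt+b_j)\qquad\text{and}\qquad\alpha_jt\,\phi'(\alpha_jt+b_j).$$
By the limit of divided differences in (3), it suffices to make the Wronskian of these $2q$ functions nonzero at $0$.

Their $k$th derivatives at $0$ are $\alpha_j^k\phi^{(k+1)}(b_j)$ and $k\alpha_j^k\phi^{(k)}(b_j)$. Expand the Wronskian along the $q$ pairs of columns. Each term assigns two rows to each $j$, and the exponent of $\alpha_j$ is the sum of their indices. The only partition of $\{0,\dots,2q-1\}$ into pairs with sums $1,5,\dots,4q-3$ is $\{0,1\},\{2,3\},\dots$. Hence the coefficient of $\prod_j\alpha_j^{4j-3}$ is $\prod_jD_{2j-2}(b_j)$, where
$$D_k=(k+1)\big(\phi^{(k+1)}\big)^2-k\,\phi^{(k)}\phi^{(k+2)}.$$

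Clearly $D_0\not\equiv0$. Suppose $D_k\equiv0$ for some $k\ge1$. On an interval where $\phi^{(k)}\ne0$, this says that $\big(|\phi^{(k)}|^{-1/k}\big)''=0$. So $\phi^{(k)}(t)(\alpha t+\beta)^k=\pm1$ on that interval for some $\alpha,\beta$, and by analyticity on all of $\mathbb R$. This forces $\alpha=0$, which makes $\phi$ a polynomial, a contradiction.

We can therefore choose the $b_j$ so that the coefficient is nonzero, and then the $\alpha_j$ so that the Wronskian is nonzero. ∎

### C.4 Proof of Theorem 4.1

For each $J\subseteq[h]$ and each subset of $\mathcal X$ with at most $2|J|$ points, Lemma 2 applied to the rows in $J$ excludes a null set of matrices. Let $\mathcal N$ be the union of these countably many sets.

Choose $J$ of size $q$ with $c_j^*\neq0$ for all $j\in J$. Scaling the blocks by the $c_j^*$ preserves independence, so $G_J$ satisfies the hypothesis of Lemma 1. Since $R_r^*\le h-q-1$, that lemma turns any solution of (1) into a feasible drift with objective value $R_r^*$ that computes the same function.

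Every feasible drift with finite objective value gives an interpolator of $\mathcal D_r$, so its value is at least $R_r^*$. The two problems thus have the same optimal value, and both claims follow. ∎

### C.5 Proof of Theorem 4.2

For the lower bound, restrict a network with at most $H$ active neurons to a line. It takes the form $c_0+\sum_{j\le H}c_j\phi(a_jt+b_j)$. Its values at $n$ points lie in a smooth image of $\mathbb R^{3H+1}$, which is a null set in $\mathbb R^n$ if $3H+1<n$.

For the upper bound, rescaling the parameters lets us assume $\omega=1$. For $k\ge2$ and sufficiently negative $b$, termwise differentiation gives
$$\phi^{(k)}(b)=\sum_{l\ge1}\gamma_l\,l^k\,(b+k/l)^\nu e^{lb}. \tag{5}$$
Let $l_*$ be the least $l\ge1$ with $\gamma_l\ne0$. Then, for fixed $k\ge2$,
$$\phi^{(k)}(b)=(1+o(1))\,\gamma_{l_*}l_*^k\,b^\nu e^{l_*b}\qquad(b\to-\infty). \tag{6}$$
In particular, $\phi$ is not a polynomial.

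Given $k\ge2$ and a univariate network $F$, define a linear functional on polynomials by
$$L_F(z^i)=F^{(k+i)}(0).$$
By (E2), a family $F_u$ controls $[k,k+p)$ exactly when the values of $L_{F_u}$ on some basis of $\mathcal P_p$ form an essential map. For one neuron $F(t)=c\,\phi(at+b)$ with $b$ sufficiently negative, (5) gives
$$L_F(P)=c\,a^k\sum_{l\ge1}\gamma_l\,l^ke^{lb}E_l(P),\qquad
E_l(P)=\begin{cases}P(al),&\nu=0,\\(b+k/l)\,P(al)+a\,P'(al),&\nu=1.\end{cases} \tag{7}$$

The first lemma lets us multiply all test polynomials by a fixed factor, at the cost of one neuron per root.

**Lemma 5.** *Fix $k\ge2$ and a monic polynomial $S$ of degree $e$ with only real roots. Suppose that, for a continuous family $F_u$ of $H$-neuron networks, the values of $L_{F_u}$ on a basis of $S\cdot\mathcal P_p$ form an essential map. Then $H+e$ neurons control $[k,k+p+e)$.*

*Proof.* By (E1), the hypothesis survives a small change of $S$. So we may assume that its roots $z_1,\dots,z_e$ are distinct and nonzero. Let $B_1,\dots,B_e\in\mathcal P_e$ be their Lagrange polynomials. Together with the basis of $S\cdot\mathcal P_p$, they form a basis of $\mathcal P_{p+e}$.

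Consider the functional
$$P\mapsto L_{F_u}(P)+\sum_{j=1}^e\eta_jP(z_j),\qquad|\eta_j|\le M,$$
where $M>\max_{u,j}|L_{F_u}(B_j)|$. It agrees with $L_{F_u}$ on $S\cdot\mathcal P_p$, and takes the value $L_{F_u}(B_j)+\eta_j$ on $B_j$. By (E4), its values on our basis form an essential map of $(u,\eta)$.

Now put $a_j=z_j/l_*$ and take the neuron
$$\frac{\eta_j\,\phi(a_jt+b)}{a_j^k\,\phi^{(k)}(b)} .$$
Its functional sends $z^i$ to $\eta_ja_j^i\phi^{(k+i)}(b)/\phi^{(k)}(b)$. By (6), this tends to $\eta_jz_j^i$ as $b\to-\infty$, uniformly for $|\eta_j|\le M$. By (E1), adding these $e$ neurons with $b$ sufficiently negative gives the required family. ∎

The second lemma is the main construction.

**Lemma 6.** *For every $N\ge2$ there is $K(N)\ge2$ such that, for every $k\ge K(N)$, $N+\nu+3$ neurons control $[k,\,k+3N+\nu+2)$.*

*Proof.* We build a family of $N$ neurons with $3N-1$ free parameters, and then apply Lemma 5. Throughout, $N$ is fixed and $k\to\infty$.

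**Step 1: the neurons.** For $l\ge2$, let
$$\tau(l)=\tfrac12\log\frac{l+1}{l-1},\qquad\Gamma^\pm(l)=\gamma_{l\pm1}\Big(\frac1{l\pm1}-\tau(l)\Big)^\nu .$$
The number $\tau(l)$ is the mean of $1/t$ on $[l-1,l+1]$, so it lies strictly between $1/(l+1)$ and $1/(l-1)$. Hence $\gamma_l\,\Gamma^-(l)\,\Gamma^+(l)\ne0$ for infinitely many $l$. By the pigeonhole principle, we can choose such indices $2\le l_1<\dots<l_N$ for which the two signs
$$\epsilon^\pm=\operatorname{sign}\big(\gamma_{l_j}\Gamma^\pm(l_j)\big)$$
do not depend on $j$.

Put $\tau_j=\tau(l_j)$ and
$$\chi_j(l)=\log\frac l{l_j-1}-\tau_j\,(l-l_j+1).$$
This function is strictly concave, vanishes at $l_j\pm1$, and satisfies $\chi_j(l)/l\to-\tau_j$ as $l\to\infty$. So there is $\delta>0$ such that
$$\chi_j(l)\le-\delta l\qquad\text{for all integers } l\ge1\text{ with }|l-l_j|\ge2. \tag{8}$$
The middle values are
$$\kappa_j=\chi_j(l_j)=\tfrac12\log\frac{l_j^2}{l_j^2-1},\qquad\text{so}\qquad\kappa_1>\dots>\kappa_N>0 .$$

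Let $F=\sum_{j\le N}c_j\phi(a_jt+b_j)$, where, in terms of new parameters $\alpha_j,\beta_j,\xi_j$,
$$a_j=\frac{1+\xi_j}{l_j},\qquad b_j=\beta_j-k\tau_j,\qquad c_j=\alpha_j\,k^{-\nu}\left(\frac{e^{\tau_j(l_j-1)}}{a_j\,(l_j-1)}\right)^{k}.$$
For bounded $\beta_j$ and large $k$, formula (7) applies. Writing $E_{j,l}$ for the functional $E_l$ of neuron $j$, we get
$$L_F(P)=\sum_{j=1}^N\alpha_j\sum_{l\ge1}\gamma_l\,e^{l\beta_j}\,e^{k\chi_j(l)}\,k^{-\nu}E_{j,l}(P). \tag{9}$$

Define the outer nodes, outer weights and middle weights by
$$\zeta_j^\pm=1\pm\frac1{l_j},\qquad w_j^\pm=\alpha_j\,\Gamma^\pm(l_j)\,e^{(l_j\pm1)\beta_j},\qquad\mu_j=\alpha_j\,\gamma_{l_j}\,l_j^{-\nu}e^{l_j\beta_j}.$$
Restrict $\alpha_j$ to the open half-line on which $\operatorname{sign}\mu_j=(-1)^{N-j}$. Taking logarithms shows that $(\alpha_j,\beta_j)\mapsto(w_j^-,w_j^+)$ is then a diffeomorphism onto the open quadrant
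$$\operatorname{sign}w_j^\pm=\epsilon^\pm(-1)^{N-j}. \tag{10}$$
We use $w=(w_j^\pm)$ as coordinates. Each $\mu_j$ is a smooth function of $w$ that does not depend on $k$.

**Step 2: the slopes.** Put $\Lambda_j=k^{-\nu}e^{k\kappa_j}$, and define positive scales by
$$\lambda_N=\Lambda_N^{-1/N},\qquad\lambda_j=\lambda_{j+1}\,(\Lambda_{j+1}/\Lambda_j)^{1/j}\quad(j<N).$$
Both $\lambda_N$ and the ratios $\lambda_j/\lambda_{j+1}$ tend to $0$ exponentially in $k$. For every integer $d$ and every $j<N$,
$$\frac{\Lambda_j\lambda_j^d}{\Lambda_{j+1}\lambda_{j+1}^d}=\Big(\frac{\lambda_j}{\lambda_{j+1}}\Big)^{d-j}. \tag{11}$$

Set $\xi_j=\lambda_j\rho_j$, where $\rho_1,\dots,\rho_{N-1}>0$ are free and $\rho_N=\mu_N^{-1/N}$. The free parameters $u=(w,\rho_1,\dots,\rho_{N-1})$ range over an open set $\Omega\subset\mathbb R^{3N-1}$ that does not depend on $k$. All limits below are uniform on compact subsets of $\Omega$. In particular, $k\xi_j\to0$.

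**Step 3: asymptotics of $L_F$.** Fix a polynomial $P$ with a zero of order exactly $\nu+d$ at $1$, where $d\ge1$. Put $\pi(P)=P^{(\nu+d)}(1)/d!\ne0$. We split the inner sum in (9) into three parts.

- For $|l-l_j|\ge2$, we have $|\gamma_le^{l\beta_j}k^{-\nu}E_{j,l}(P)|\le C^l$, with $C$ independent of $k$ and $l$. By (8), these terms sum to at most $\sum_{l\ge1}(Ce^{-\delta k})^l=o(1)$ in absolute value.
- For $l=l_j\pm1$, we have $\chi_j(l)=0$ and $k^{-\nu}E_{j,l}(P)\to(1/l-\tau_j)^\nu P(\zeta_j^\pm)$.
- For $l=l_j$, we have $a_jl_j=1+\xi_j$, so $E_{j,l_j}(P)=\pi(P)\,l_j^{-\nu}\xi_j^d\,(1+o(1))$. When $\nu=1$, the leading term comes from $a_jP'(1+\xi_j)$. The other term is $O(k\xi_j^{d+1})=o(\xi_j^d)$.

Therefore
$$L_F(P)=\sum_{j,\pm}w_j^\pm P(\zeta_j^\pm)+o(1)+\pi(P)\sum_{j=1}^N\mu_j\rho_j^d\,\Lambda_j\lambda_j^d\,(1+o(1)). \tag{12}$$

By (11), the last sum behaves as follows.

- If $d<N$, the scales $\Lambda_j\lambda_j^d$ at $j=d$ and $j=d+1$ are equal, and all the others are negligible in comparison. For large $k$, their common value is at least $\Lambda_N\lambda_N^d=\lambda_N^{d-N}\ge1$.
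- If $d=N$, the scale at $j=N$ equals $1$ and all the others tend to $0$. The sum thus tends to $\mu_N\rho_N^N=1$.

**Step 4: the test polynomials.** Let $\Pi(z)=\prod_j(z-\zeta_j^-)(z-\zeta_j^+)$. Its roots satisfy
$$\tfrac12\le\zeta_1^-<\dots<\zeta_N^-<1<\zeta_N^+<\dots<\zeta_1^+\le\tfrac32 .$$
Let $S(z)=(z-1)^{\nu+1}S_0(z)$ with $S_0(z)=(z-z_-)(z-z_+)$. The roots
$$z_-\in\Big\{\tfrac14,\ \tfrac{1+\zeta_N^-}2\Big\},\qquad z_+\in\Big\{2,\ \tfrac{1+\zeta_N^+}2\Big\}$$
will be chosen in Step 5. For $1\le d<N$, and for each root $\zeta$ of $\Pi$, define
$$P_d=S\,\Pi\,(z-1)^{d-1},\qquad \tilde P_\zeta=S\,(z-1)^{N-1}\frac{\Pi}{z-\zeta}.$$

These $3N-1$ polynomials lie in $S\cdot\mathcal P_{3N-1}$. In any linear relation among them, evaluating at the roots of $\Pi$ shows that the coefficients of the $\tilde P_\zeta$ vanish. The $P_d$ have distinct degrees, so their coefficients vanish too. Hence the polynomials form a basis of $S\cdot\mathcal P_{3N-1}$.

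The polynomial $P_d$ vanishes at every outer node, and to order exactly $\nu+d$ at $1$. So (12) gives
$$\frac{L_F(P_d)}{\pi(P_d)\,\Lambda_d\lambda_d^d}\longrightarrow\mu_d\rho_d^d+\mu_{d+1}\rho_{d+1}^d. \tag{13}$$
The polynomial $\tilde P_\zeta$ vanishes at every outer node except $\zeta$, and to order exactly $\nu+N$ at $1$. Write $w_\zeta$ for the outer weight at $\zeta$. Then (12) gives
$$\frac{L_F(\tilde P_\zeta)}{\tilde P_\zeta(\zeta)}\longrightarrow w_\zeta-\bar w_\zeta,\qquad
\bar w_\zeta=-\frac{\pi(\tilde P_\zeta)}{\tilde P_\zeta(\zeta)}=\frac{(N+1)^\nu\,\Pi(1)}{(\zeta-1)^{N+\nu+1}\,\Pi'(\zeta)}\cdot\frac{S_0(1)}{S_0(\zeta)}. \tag{14}$$

**Step 5: a nondegenerate zero of the limit.** The derivative $\Pi'$ alternates in sign along consecutive roots of $\Pi$. The other factors of $\bar w_\zeta$ have constant sign on the left nodes $\zeta_j^-$, and constant sign on the right nodes $\zeta_j^+$. So $\bar w_\zeta$ alternates in sign with $j$ within each group.

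Switching the choice of $z_-$ reverses all signs in the left group and none in the right. Switching $z_+$ does the opposite. We can therefore choose $z_-$ and $z_+$ so that $\bar w$ satisfies (10).

The right sides of (13) and (14) define a smooth map $\Psi:\Omega\to\mathbb R^{3N-1}$. Since the $\mu_j$ alternate in sign, $\Psi$ vanishes at the point of $\Omega$ given by
$$w=\bar w,\qquad\rho_d=\rho_{d+1}\,(-\mu_{d+1}/\mu_d)^{1/d}\quad(d=N-1,\dots,1).$$
Order the variables as $w,\rho_{N-1},\dots,\rho_1$, and the equations correspondingly. The Jacobian of $\Psi$ is then triangular, with diagonal entries $1$ and $d\,\mu_d\rho_d^{d-1}\neq0$.

By (E3), $\Psi$ is essential on a small box $Q\subset\Omega$ that does not depend on $k$. By (E1) and (E2), for all large $k$ the values of $L_F$ on our basis of $S\cdot\mathcal P_{3N-1}$ form an essential map on $Q$. Lemma 5, with $H=N$, $p=3N-1$ and $e=\nu+3$, completes the proof of Lemma 6. ∎

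To finish the proof of Theorem 4.2, fix $N\ge2$. By Lemma 4, $K(N)$ neurons control $[0,K(N))$. Append $\lceil n/(3N)\rceil$ consecutive ranges from Lemma 6. Each has length at least $3N$ and uses at most $N+4$ neurons. Lemmas 4 and 3 give
$$W_\phi(n)\le K(N)+(N+4)\Big\lceil\frac n{3N}\Big\rceil .$$
Hence $\limsup_{n\to\infty} W_\phi(n)/n\le(N+4)/(3N)$. Letting $N\to\infty$ gives the upper bound. ∎

### C.6 Proof of Corollary 1

We may assume $\varepsilon<1/6$. For large $n_r$, Theorem 4.2 gives $R_r^*\le W_\phi(n_r)\le(1/3+\varepsilon)n_r$. Therefore
$$R_r^*+q+1\le\left(\tfrac56+\varepsilon\right)n_r+2\le n_r\le h,$$
and Theorem 4.1 applies. The last claim is the lower bound of Theorem 4.2. ∎

### C.7 Proof of Theorem 4.3

The hypothesis implies that $\phi$ is not a polynomial. Call a family $F_u$ that controls $[0,k)$ *extendable* if $F_u^{(k)}(0)\ne0$ on its whole box. This derivative then has constant sign.

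**Initial family.** By Lemma 4, $k_0$ neurons control $[0,k_0)$. Add the fixed neuron $T^{1/2-k_0}\phi(Tt+b)$, where $\phi^{(k_0)}(b)\ne0$. It changes the derivatives of order below $k_0$ by $O(T^{-1/2})$, and adds $T^{1/2}\phi^{(k_0)}(b)$ to the derivative of order $k_0$. For large $T$, we obtain an extendable family with $k_0+1$ neurons.

**Two more derivatives per neuron.** Let $F_u$ be extendable for $[0,k)$, with $k\ge k_0$. Take a compact interval $I$, centered at the point given by the hypothesis, on which $\phi^{(k)}$ and $\phi^{(k+2)}$ do not vanish. Then $\phi^{(k+1)}$ has opposite signs at the endpoints of $I$.

Next, take a compact interval $I'$ not containing $0$, whose elements have the sign opposite to that of $F_u^{(k)}(0)\,\phi^{(k)}(b)$ for $b\in I$. Choose one endpoint close to $0$ and the other far from it. Then $F_u^{(k)}(0)+c\,\phi^{(k)}(b)$ has opposite signs at the two endpoints $c$ of $I'$, for all $u$ and all $b\in I$.

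Consider the family
$$F_u(t)+c\,T^{-k}\phi(Tt+b),\qquad(c,b)\in I'\times I.$$
Take its derivatives at $0$ of orders $0,\dots,k+1$, and divide the last one by $T$. As $T\to\infty$, they converge uniformly to
$$\Big(\big(F_u^{(i)}(0)\big)_{i<k},\ \ F_u^{(k)}(0)+c\,\phi^{(k)}(b),\ \ c\,\phi^{(k+1)}(b)\Big).$$
This map is essential by (E4). The derivative of order $k+2$ is $F_u^{(k+2)}(0)+cT^2\phi^{(k+2)}(b)$, which vanishes nowhere for large $T$. So the new family is extendable for $[0,k+2)$. Repeating this step $\lceil(n-k_0)/2\rceil$ times and applying Lemma 3 proves the general bound.

**The examples.** Let $\sigma$ be the logistic sigmoid. For $k\ge2$, induction gives the following forms of $\phi^{(k)}$, where $U_k$ is a nonzero polynomial.

| Activation | $\phi^{(k)}(t)$ | Bound on $\deg U_k$ | $U_2$, up to a constant |
|---|---|---|---|
| GELU | $U_k(t)\,e^{-t^2/2}$ | $k$ | $2-t^2$ |
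| softplus | $U_k(\sigma(t))\,\sigma'(t)$ | $k-2$ | $1$ |
| arctan | $U_k(t)\,(1+t^2)^{-k}$ | $k-1$ | $t$ |

In each case $\phi^{(k)}$ tends to $0$ at $\pm\infty$. By Rolle's theorem, each differentiation adds at least one distinct real zero. At $k=2$, the number of distinct real zeros equals the degree bound. The same is therefore true for all $k\ge2$, and all these zeros are simple.

For $k\ge2$, let $b$ be a zero of $\phi^{(k+1)}$. It is simple, so $\phi^{(k+2)}(b)\ne0$. Also $\phi^{(k)}(b)\ne0$, since otherwise $b$ would be a multiple zero of $\phi^{(k)}$. So the hypothesis holds with $k_0=2$, and the bound becomes $\lceil n/2\rceil+2$.

**The lower bound for arctan.** Put alternating labels $\pm1$ on $n$ collinear inputs. Let $F$ be the restriction to their line of an interpolator with $H$ active neurons. Then $F$ is nonconstant and has at least $n-1$ zeros, so $F'$ has at least $n-2$. But
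$$F'(t)=\sum_{j=1}^H\frac{c_ja_j}{1+(a_jt+b_j)^2}$$
is a nonzero rational function whose numerator has degree at most $2H-2$. Hence $H\ge n/2$. ∎
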